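\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\mat}{\operatorname{mat}}
\newcommand{\Areg}{A^{\mathrm{reg}}}
\newcommand{\Ain}{A^{\mathrm{in}}}
\newcommand{\Aout}{A^{\mathrm{out}}}

\title{An Exact Degree Law for Universal Adversarial Perturbations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines, for every degree $k$, the exact exponent of the smallest perturbation that is
chosen without seeing the input and defeats every model. Suppose that the data are Gaussian in dimension
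$m$ and that labels are given by the signs of boundedly many polynomials of degree $k$. Then there is a random
vector of norm $m^{1/2-1/(2k)+o(1)}$, independent of the data, whose addition makes the observed input
asymptotically independent of the label. No model beats a constant guess, even after retraining against the
perturbation, and the exponent cannot be lowered. More generally, the worst-case fraction of the variance of
$D$ features of degree $k$ that survives the best such perturbation of norm $R\le\sqrt m$ is
$\min\{1,Dm^{k-1}/R^{2k}\}$, up to a factor $m^{o(1)}$. The proof realizes differential operators of
arbitrary order by families of additive noise, with error below any power of the dimension.
\end{abstract}

\noindent\textbf{Keywords:} adversarial robustness, universal perturbations, transferability,
polynomial threshold functions, Gaussian chaos

\section{Introduction}
\label{sec:introduction}

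A learning system can lose its prediction to a perturbation designed for one input
\citep{szegedy2014}. It can also lose most of its predictions to a single perturbation shared by all
inputs \citep{moosavi2017}. The second failure is more serious, since the attacker can prepare the
perturbation in advance and need not observe the input.

For Gaussian data in dimension $m$, the first failure is explained by isoperimetry. Inputs have norm about
$\sqrt m$, while most of them lie within a bounded distance of the decision boundary of any balanced
classifier \citep{fawzi2018}. Isoperimetry does not say whether the directions to the boundary have anything in
common. Existing explanations of shared perturbations therefore work with special models, or assume that
boundary normals or curved directions are aligned across the data \citep{moosavi2018,dohmatob2022}.

The measure-geometric framework of \citet{huang2026} separates these two levels. It distinguishes the mass
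of points from which escape is possible from the coherence of escape across points and its persistence
across models. It also suggests that coherence deteriorates as models become more expressive. That
suggestion raises a quantitative question. How much budget does perfectly coherent escape require, if it
must persist under every change of model, and how does this budget depend on the complexity of the task?

We answer this question with polynomial degree as the measure of complexity. At degree $k$ the worst-case
budget is
\[
m^{\frac12-\frac1{2k}+o(1)},
\]
so the exponents at degrees $1,2,3,4$ are $0,\frac14,\frac13,\frac38$. For a model that is held fixed, this
value can be guessed from the maximum of a generic $k$-linear form on the sphere. The difficulty is that the
model may adapt. A fixed vector can be subtracted, and white noise of vanishing variance leaves every
feature of bounded degree almost intact. The attacker needs a distribution whose effect on the features
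cannot be undone by any measurable function.

\emph{Contributions and scope.}
Theorem~\ref{thm:erasure} gives the joint dependence of the surviving information on degree, budget, and
number of features, with matching bounds. Theorem~\ref{thm:degree} gives the exponent above for classifiers,
together with an $\ell_\infty$ bound for translation-invariant ones. Corollary~\ref{cor:mass} applies to
arbitrary classifiers through one value of their robustness curve. All three rest on
Theorem~\ref{thm:realization}, which constructs probability measures that nearly solve evolution equations of
arbitrary order. No assumption is made on the rank, curvature, or alignment of the task. The reference
measure is Gaussian, the degree is fixed as $m\to\infty$, and sharpness refers to the worst task of each
degree.

\emph{Organization.}
Section~\ref{sec:prelim} collects tensor and Gaussian conventions. Section~\ref{sec:structure} defines
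common perturbations and constructs features that resist them. Section~\ref{sec:realization} proves the
realization theorem, and Section~\ref{sec:erasure} derives the erasure law. Section~\ref{sec:learning}
treats classifiers and discusses earlier work. Section~\ref{sec:conclusion} lists what remains open.

\section{Mathematical Preliminaries}
\label{sec:prelim}

Objects may depend on $m$ unless they are called fixed. Tensor orders are always fixed, and all Euclidean
spaces have dimension $m^{O(1)}$. Write $a\lesssim b$ if $a\le m^{o(1)}b$. The letter $K$ denotes constants
that depend only on fixed quantities. A statement proved for all such sequences holds uniformly for large
$m$, as is seen by applying it to a sequence of worst cases. The letters $G,W,Z$ denote standard Gaussian
vectors.

\subsection{Tensors and Flattenings}

Write $|\cdot|$ for the Euclidean norm of a vector or tensor, $\|\cdot\|$ for the operator norm, and
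$\|\cdot\|_{L^q}$ for moment norms. In a tensor
\[
A\in E_1\otimes\dots\otimes E_j\otimes H,
\]
the slots in $[j]=\{1,\dots,j\}$ are the \emph{input slots}, and $H$ is the \emph{parameter slot}. Write $A[y]$
for the contraction with $y\in H$, and $A_a:=A[e_a]$ for an orthonormal basis $(e_a)$ of $H$. On
$E_1\oplus\dots\oplus E_j$, put
$A_a(\nabla):=\langle A_a,\nabla_1\otimes\dots\otimes\nabla_j\rangle$. For $T\in(\R^m)^{\otimes j}$ and a
function $u$ on $\R^m$, put $T(\nabla)u:=\langle T,\nabla^ju\rangle$.

For nonempty $C\subseteq[j]$, the flattening $\mat_CA$ has rows indexed by the slots in $C$ and columns
indexed by all other slots, including the parameter slot. The tensor $A$ is
\[
\begin{array}{ll}
\tau\text{-\emph{balanced}}&\text{if }\|\mat_{\{i\}}A\|\le\tau\text{ for every }i\in[j],\\[2pt]
\tau\text{-\emph{regular}}&\text{if }\|\mat_CA\|\le\tau\text{ whenever }\varnothing\ne C\subsetneq[j].
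\end{array}
\]
A tensor $B$ without parameter slot is treated as having $H=\R$. For $j\ge2$, write $\tau(B)$ for the least
$\tau$ such that $B$ is $\tau$-regular.

\subsection{Gaussian Calculus}

Let $X$ have the standard Gaussian law $\mu$ on $\R^m$, and let $H_j$ be the Hermite tensor of order $j$.
The following facts are standard \citep{janson1997}. Every $f\in L^2(\mu)$ has an expansion
$\sum_j\langle T_j,H_j\rangle$ with symmetric $T_j$ and $\E f^2=\sum_jj!\,|T_j|^2$. If $f$ is smooth and its
derivatives grow polynomially, then $T_j=\E\nabla^jf(X)/j!$. The part of degree greater than $k$ satisfies
\begin{equation}\label{eq:tail}
\E|f^{>k}(X)|^2\le\frac{\E|\nabla f(X)|^2}{k+1}.
\end{equation}
If $g$ is measurable with $|g|\le1$, then $u(v):=\E g(X+v)$ is smooth, and
\begin{equation}\label{eq:smooth}
\nabla^ju(v)=\E[g(X+v)H_j(X)],\qquad|\nabla^ju(v)|\le\sqrt{j!}.
\end{equation}
By hypercontractivity, all fixed moment norms of a Euclidean-valued polynomial of fixed degree are
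comparable. For a real polynomial $P$ of degree at most $k$ with $\E P(X)^2=1$, the inequality of
\citet{carbery2001} states that
\begin{equation}\label{eq:cw}
\PP(|P(X)|\le\eta)\le K\eta^{1/k}.
\end{equation}

For $d_1\times d_2$ matrices $M_l$, let $M^{\mathrm r}$ and $M^{\mathrm c}$ be the block row and block column
that they form. If both have operator norm at most $\tau$, then \citep[Thm.~4.1.1]{tropp2015}
\begin{equation}\label{eq:series}
\PP\Bigl(\Bigl\|\sum_lZ_lM_l\Bigr\|>t\tau\Bigr)\le(d_1+d_2)e^{-t^2/2}.
\end{equation}

\subsection{Tame Random Vectors}

For a linear map $M$, a seminorm $p$ on its target, and fixed $q\ge1$, Gaussian comparison and moment
equivalence give $\|p(MZ)\|_{L^q}\le K\|M\|\,\E p(G)$. For a polynomial map $\Phi$, the inequality of
\citet[Thm.~2.2]{pisier1986} bounds $\|p(\Phi(W)-\E\Phi(W))\|_{L^q}$ by
$\frac\pi2\|p(\nabla\Phi(W)Z)\|_{L^q}$, with $Z$ independent of $W$. Hence
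\begin{equation}\label{eq:pisier}
\|p(\Phi(W)-\E\Phi(W))\|_{L^q}\le K\,\bigl\|\,\|\nabla\Phi(W)\|\,\bigr\|_{L^q}\,\E p(G).
\end{equation}

\begin{definition}[Tame vector]
A random vector $Y$ is $\lambda$-tame if, for every fixed $q\ge1$,
\[
\|p(Y)\|_{L^q}\lesssim\lambda\,\E p(G)\qquad\text{uniformly over all seminorms }p.
\]
\end{definition}

A standard Gaussian vector is $1$-tame. A sum of boundedly many $\lambda$-tame vectors is $\lambda$-tame, and
a linear map multiplies the level by at most its operator norm. If $A$ is $\tau$-regular with $j\ge2$ and $Y$ is
$1$-tame, then
\begin{equation}\label{eq:typical}
\|\tau(A[Y])\|_{L^q}\lesssim\tau.
\end{equation}
Indeed, $y\mapsto\|\mat_CA[y]\|$ is a seminorm. Its Gaussian mean is controlled by \eqref{eq:series}, since the
block row and block column have norms $\|\mat_CA\|$ and $\|\mat_{[j]\setminus C}A\|$.

\section{Coherent Escape Structure}
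\label{sec:structure}

Escape is coherent when all inputs receive the same displacement. The displacement may be random, so that a
defender can know its law but not its value. Its effect is measured by the information about the task that
remains in the displaced input.

\subsection{Common Perturbations and Retention}

A \emph{labeling} is a measurable map $c$ from $\R^m$ to a finite set. A \emph{readout} is any measurable map
$h$ into the same set. The best constant readout has accuracy $\pi_*:=\max_y\mu(c=y)$.

\begin{definition}[Common perturbation]
A common perturbation of budget $R$ is a random vector $V\in\R^m$, independent of $X$, with $|V|\le R$
almost surely.
\end{definition}

The paths $t\mapsto x+tV$ are parallel for all $x$. In the terminology of \citet{huang2026}, they follow a
linear observable field and form one branch without leakage.

\begin{definition}[Retention]
For a nonzero polynomial map $P:\R^m\to\R^D$ with $\E P(X)=0$, put
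\[
\rho(P,R):=\inf_V\frac{\E\bigl|\E[P(X)\mid X+V]\bigr|^2}{\E|P(X)|^2},
\]
where $V$ ranges over common perturbations of budget $R$. Let $\rho_{k,D}(R)$ be the supremum of $\rho(P,R)$
over all such $P$ of degree at most $k$.
\end{definition}

Thus retention is the fraction of feature variance that the best readout recovers against the best
perturbation law.

\subsection{Resistant Features}

\begin{proposition}[Resistance of generic features]
\label{prop:resistant}
Fix $k\ge1$. For large $m$ and $1\le D\le m$, there is a centered polynomial $P:\R^m\to\R^D$ of degree $k$ with
$D/2\le\E|P(X)|^2\le KD$ such that, whenever $|v|\le R\le\sqrt m$,
\[
\E\langle P(X),P(X+v)-P(X)\rangle=0,\qquad
\E|P(X+v)-P(X)|^2\le K\Bigl(\frac{R^{2k}}{m^{k-1}}+\frac{DR^2}m\Bigr).
\]
\end{proposition}

\begin{proof}
Take $k$ disjoint coordinate blocks $x_1,\dots,x_k$ of size $d=\lfloor m/k\rfloor$. Let
$T\in(\R^d)^{\otimes k}\otimes\R^D$ have independent $N(0,d^{-k})$ entries, and put $P(x):=T(x_1,\dots,x_k)$.
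For $S\subseteq[k]$, let $\kappa_S$ be the maximum Euclidean norm of $T$ contracted with unit vectors in the slots
of $S$. Unit vectors satisfy $|\bigotimes a_i-\bigotimes b_i|^2\le\sum|a_i-b_i|^2$, so the Sudakov--Fernique
inequality gives
\[
\E\kappa_S\le d^{-k/2}\bigl(|S|\sqrt d+\sqrt{Dd^{k-|S|}}\bigr).
\]
By the Markov and Chebyshev inequalities, we can fix $T$ with $|T|^2\ge D/2$ and
$\kappa_S\le2^{k+2}\E\kappa_S$ for all $S$.

Expand $P(X+v)$ multilinearly. The terms indexed by the set $S$ of slots that receive $v$ are mutually
orthogonal, and the term $S=\varnothing$ is $P(X)$. A term with $|S|=r$ has second moment at most
$KR^{2r}(m^{1-k}+Dm^{-r})$. For $1\le r<k$ this is at most $KDR^2/m$. Adding the term $r=k$ gives the claim.
\end{proof}

Proposition~\ref{prop:resistant} supplies all lower bounds in this paper. The remaining work is to show that no
feature, however structured, resists substantially better than a generic one.

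\section{Realization of Differential Operators by Noise}
\label{sec:realization}

By \eqref{eq:smooth}, the correlation of a feature $\langle T,H_j(X)\rangle$ with a function of $X+V$ has the form
$\E\,T(\nabla)u(V)$. It is small if $T(\nabla)$ acts on the noise as differentiation in a parameter that
is spread over a long range. For $j=1$ the parameter can be a mean, and for $j=2$ a covariance. For $j\ge3$,
an exact family through a Gaussian law would have characteristic functions that are exponentials of
polynomials of degree $j$. These do not exist \citep{marcinkiewicz1939}. This section constructs approximate
families.

\subsection{Kernels and Their Composition}

\begin{definition}[Kernel and defect]
Let $A\in E_1\otimes\dots\otimes E_j\otimes H$ and $E:=E_1\oplus\dots\oplus E_j$. A kernel is a family of random
vectors
\[
V(y)=G_0+\Psi(y,W)\in E,\qquad y\in H,
\]
where $\Psi$ is a polynomial and $G_0,W$ are independent standard Gaussian vectors. For measurable
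$g:E\to[-1,1]$, put $U(x,y):=\E g(x+V(y))$. The defect of the kernel is
\[
\Delta(y):=\sup_{g,x,a}\bigl|\partial_{y_a}U(x,y)-A_a(\nabla_x)U(x,y)\bigr|.
\]
The tensor $A$ is $(\lambda,\lambda')$-\emph{realizable} if for every fixed $L$ there is a kernel with the following
property. For every $\lambda$-tame $Y$ independent of $(G_0,W)$, the vector $V(Y)$ is $\lambda'$-tame and
$\E\Delta(Y)\lesssim m^{-L}$.
\end{definition}

By \eqref{eq:smooth}, the function $U$ is smooth and its derivatives grow polynomially. This justifies the
differentiations under expectations below. All levels in the next lemma lie between $1$ and $m^{O(1)}$.

\begin{lemma}[Kernel calculus]
\label{lem:calculus}
\leavevmode
\begin{enumerate}
\item[\textnormal{(i)}] A sum of boundedly many $(1,\lambda)$-realizable tensors is $(1,\lambda)$-realizable.
\item[\textnormal{(ii)}] If $A$ is $(1,\lambda)$-realizable and $\kappa,\nu\ge1$, then $\kappa A$ is
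$(\nu,\kappa\nu\lambda)$-realizable.
\item[\textnormal{(iii)}] Let $\varnothing\ne C\subsetneq[j]$, and let $A$ be the contraction along $F$ of
\[
\Ain\in\Bigl(\bigotimes_{i\in C}E_i\Bigr)\otimes F,\qquad
\Aout\in F\otimes\Bigl(\bigotimes_{i\notin C}E_i\Bigr)\otimes H.
\]
Here $F$ is the parameter slot of $\Ain$ and an input slot of $\Aout$. Suppose that $|\Aout|\le m^{O(1)}$, that
$\Aout$ is $(1,\lambda)$-realizable, and that $\Ain$ is $(\lambda,\lambda')$-realizable with $\lambda'\ge\lambda$.
Then $A$ is $(1,\lambda')$-realizable.
\end{enumerate}
\end{lemma}

\begin{proof}
For (i), add independent kernels. Averaging $g$ over all but one of them leaves a function bounded by $1$.
By the product rule, the defect is at most the sum of the defects.

For (ii), use $(\kappa\nu)^{1/j}V(y/\nu)$. Its Gaussian summand is a standard Gaussian plus an independent
Gaussian, so it is a kernel. Since $A_a(\nabla)$ is homogeneous of order $j$, its defect is
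$\nu^{-1}\Delta(y/\nu)$.

For (iii), write $x=(x',x'')$ according to the slots inside and outside $C$. Write the outer kernel as
$(Y'(y),G''+\Psi''(y))$, where $Y'(y)\in F$ and $G''$ is the second component of its Gaussian summand. With an
independent inner kernel, set
\[
V(y):=\bigl(V^{\mathrm{in}}(Y'(y)),\;G''+\Psi''(y)\bigr).
\]
This is a kernel. If $Y$ is $1$-tame, then $Y'(Y)$ is $\lambda$-tame, and hence $V(Y)$ is $\lambda'$-tame.

Let $\Aout_{ab}$ be the contraction of $\Aout_a$ with the $b$th basis vector of $F$. By \eqref{eq:smooth},
\[
g_{ab}(x',x''):=\Aout_{ab}(\nabla_{x''})\,\E g(x',x''+G'')
\]
is bounded by $K|\Aout|$. Apply the outer defect bound to the function
$(z,x'')\mapsto\E g(x'+V^{\mathrm{in}}(z),x'')$. It shows that $\partial_{y_a}U$ is within
$\Delta^{\mathrm{out}}(y)$ of
\[
\sum_b\E_{\mathrm{out}}\Bigl[\partial_{z_b}\E_{\mathrm{in}}\,
g_{ab}\bigl(x'+V^{\mathrm{in}}(z),\,x''+\Psi''(y)\bigr)\Big|_{z=Y'(y)}\Bigr].
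\]
Replacing $\partial_{z_b}$ by $\Ain_b(\nabla_{x'})$ turns this sum into $A_a(\nabla_x)U$. Therefore
\[
\Delta(y)\le\Delta^{\mathrm{out}}(y)+K\dim F\,|\Aout|\;\E\Delta^{\mathrm{in}}(Y'(y)).
\]
The prefactor is $m^{O(1)}$ and does not depend on the kernels, so it is absorbed by increasing $L$.
\end{proof}

\subsection{Regular Tensors}

Let $j\ge2$, $N:=\max_i\dim E_i$, and $W=(W_1,\dots,W_j)\in E$. A \emph{diagram} of order $r\ge1$ has $r$ vertices,
each carrying a tensor in $E_1\otimes\dots\otimes E_j$ and one leg of each color $1,\dots,j$. Some pairs of legs of equal
color are joined, and the resulting graph is required to be connected. Every other leg is either \emph{free} or
\emph{closed}, and a closed leg of color $i$ is contracted with $W_i$. The value of a diagram is a tensor indexed by
its free legs, each regarded as a slot in $E$.

\begin{lemma}[Diagram bound]
\label{lem:diagram}
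Let $\Gamma$ be a fixed diagram of order $r$ whose vertex tensors are $\tau$-regular. For fixed even $q$, one has
$\E|\Gamma|^q\le KN^q\tau^{rq}$. If $\Gamma$ has two free legs, then also $\E\|\Gamma\|^q\le KN\tau^{rq}$.
\end{lemma}

\begin{proof}
First consider a diagram on $n$ vertices in which all legs are joined. Delete a vertex $v$, and let $S$ be a
component of the rest. Each color is a perfect matching, so the edge of that color at $v$ ends in $S$ exactly
when $|S|$ is odd. Some edge at $v$ ends in $S$, hence all do. The graph therefore has no cut vertex.

Its vertices can thus be ordered so that each, except the first and last, has both an earlier and a later
neighbor \citep{lempel1967}. Contract them in this order. An interior vertex applies one of its proper
flattenings, tensored with an identity, and multiplies the Euclidean norm by at most $\tau$. The first and last
tensors have norm at most $\sqrt N\tau$. The value is therefore at most $N\tau^n$ in absolute value.

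By Wick's formula, $\E|\Gamma|^q$ is a bounded sum of products of at most $q$ such diagrams, with $rq$ vertices in
total. This gives the first bound. In $\E\operatorname{tr}(\Gamma\Gamma^*)^{q/2}$, the copies of $\Gamma$ are
already joined in a cycle, so each term is a single diagram. This gives the second.
\end{proof}

\begin{proposition}[Regular realization]
\label{prop:regular}
Fix $j\ge2$ and $\theta>0$. Every $m^{-\theta}$-regular tensor $A$ is $(1,1)$-realizable.
\end{proposition}

\begin{proof}
Fix an integer $J$. For $B\in E_1\otimes\dots\otimes E_j$ we construct
\[
\Phi_B=W+\Phi_1+\dots+\Phi_J,
\]
where $\Phi_r$ is a linear combination of diagrams of order $r$ with one free leg and with $B$ at every vertex. The
diagrams and coefficients will depend only on $j$ and $J$. Below, $u$ is either a polynomial or a smooth function
with bounded derivatives of all orders.

\emph{Reduction of free legs.}
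For a diagram $\Gamma$ with $\ell$ free legs, put $\mathcal I(\Gamma):=\E\langle\Gamma,\nabla^\ell u(\Phi_B)\rangle$.
Suppose that $\ell\ge1$ and that the first free leg has color $i$. Let $\Gamma'$ be obtained by closing this leg. Let
$\Gamma''$ be the sum of all ways of joining it to a closed leg of color $i$ in $\Gamma$. Let $\Gamma\circ\Phi_r$ be the
sum of all ways of joining it to a closed leg of color $i$ in $\Phi_r$. Gaussian integration by parts in
$\mathcal I(\Gamma')$ gives
\begin{equation}\label{eq:reduce}
\mathcal I(\Gamma)=\mathcal I(\Gamma')-\mathcal I(\Gamma'')-\sum_{r=1}^J\mathcal I(\Gamma\circ\Phi_r).
\end{equation}
All diagrams on the right are connected. Those in the first two terms have the same order as $\Gamma$ and
$\ell-1$ free legs. The others have higher order and $\ell$ free legs.

Let $\ell_0\in\{0,1\}$. Apply \eqref{eq:reduce} to every term of order at most $J$ with more than $\ell_0$ free legs,
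and repeat. The process terminates, and gives
\begin{equation}\label{eq:normal}
\mathcal I(\Gamma)=\sum_{r=1}^J\mathcal I(\Gamma_r)+\text{terms of orders }J+1,\dots,2J.
\end{equation}
Here $\Gamma_r$ has order $r$ and $\ell_0$ free legs. It involves only $\Phi_1,\dots,\Phi_{r-1}$, because $\Gamma$ has
at least one vertex.

\emph{Choice of the coefficients.}
Take $\ell_0=1$, and let $\Gamma$ be the single vertex $B$ with all legs free. Define $\Phi_r:=\Gamma_r/r$
recursively. For polynomial $u$, the polynomial $f(t,x):=\E u(x+\Phi_{tB})$ then satisfies
$t\partial_tf=tB(\nabla)f+O(t^{J+1})$. Comparison of coefficients yields
\begin{equation}\label{eq:formal}
\E u(x+\Phi_B)=e^{B(\nabla)}\E u(x+W)+\text{terms of degree greater than }J\text{ in }B.
\end{equation}
For linear $u$ this shows that $\E\Phi_B=0$, since $j\ge2$ and $\Phi_B$ has degree at most $J$ in $B$.

\emph{The defect in an arbitrary direction.}
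For another tensor $B'$, put
\[
\mathcal E(u):=\frac{d}{dt}\Big|_{t=0}\E u(\Phi_{B+tB'})-\E\,[B'(\nabla)u](\Phi_B).
\]
This is a combination of terms $\mathcal I(\Gamma)$ in which exactly one vertex carries $B'$. Apply \eqref{eq:normal}
with $\ell_0=0$. We obtain
\[
\mathcal E(u)=\sum_{r=1}^J\E[\Lambda_r\,u(\Phi_B)]+\text{terms of orders }J+1,\dots,2J,
\]
where $\Lambda_r$ is a scalar polynomial in $(B,B',W)$, homogeneous of degree $r$ in $(B,B')$ and independent of $u$.

For polynomial $u$, differentiation of \eqref{eq:formal} shows that $\mathcal E(u)$ has no terms of degree at most
$J$ in $(B,B')$. If $r\le J$ were minimal with $\Lambda_r\ne0$, the part of degree $r$ would give
$\E[\Lambda_ru(W)]=0$ for all polynomials $u$, which is impossible. Hence all $\Lambda_r$ vanish.

Now let $u$ be a Gaussian smoothing of a function bounded by $1$. Use \eqref{eq:smooth} and
Lemma~\ref{lem:diagram} on the remaining terms, after scaling $B'$ to have Euclidean norm $\tau(B)$. This gives
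\begin{equation}\label{eq:defect}
|\mathcal E(u)|\le KN|B'|\sum_{r=J}^{2J}\tau(B)^r.
\end{equation}

\emph{The kernel.}
Set $V(y):=G_0+\Phi_{A[y]}$, and let $Y$ be $1$-tame. By \eqref{eq:defect} with $B'=A_a$, and by \eqref{eq:typical},
\[
\E\Delta(Y)\lesssim N|A|\,m^{-\theta J}.
\]
This is at most $m^{-L}$ for large fixed $J$. The Jacobian $\nabla_W\Phi_r$ is a combination of diagrams with two
free legs. Lemma~\ref{lem:diagram}, applied with arbitrarily large even moments, therefore gives
\[
\bigl\|\,\|\nabla_W\Phi_B\|\,\bigr\|_{L^q}\lesssim1+\sum_{r=1}^J\tau(B)^r
\]
uniformly in $B$. Apply \eqref{eq:pisier} conditionally on $Y$, using $\E\Phi_B=0$, and then apply
\eqref{eq:typical}. It follows that $V(Y)$ is $1$-tame.
\end{proof}

The tensor $A[y]$ may have Euclidean norm close to $\sqrt N$, so the law of $V(y)$ may be nearly singular
with respect to that of $V(0)$. The expansion is accurate nevertheless because the defect contains only
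connected diagrams.

\subsection{Regular Decomposition}

A balanced tensor may have large flattenings across several slots at once. Removing the large singular values
of one flattening can create large singular values in another. The next lemma controls all flattenings
together. For a matrix $M$, let $d_\tau(M)$ be its Euclidean distance from the set of matrices of operator norm at
most $\tau$. A nearest such matrix is obtained by clipping the singular values at $\tau$.

\begin{lemma}[Simultaneous clipping]
\label{lem:clip}
Let $j\ge2$ and $1\le\tau\le m^{O(1)}$, and put $\tau':=\tau(\log m)^j$. Suppose that $d_\tau(\mat_CA)\le\eta$
whenever $\varnothing\ne C\subsetneq[j]$. Then there is a $\tau'$-regular tensor $A'$ with
$|A-A'|\le K\eta+o(1)$.
\end{lemma}

\begin{proof}
We first show that a matrix series $M(Z)=\sum_lZ_lM_l$ satisfies, for $t\le m^{O(1)}$,
\begin{equation}\label{eq:clipseries}
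\|d_{t\log m}(M(Z))\|_{L^2}\le d_t(M^{\mathrm r})+d_t(M^{\mathrm c})+o(1),
\end{equation}
uniformly in the coefficients. There are contractions $a,b$ such that $aM^{\mathrm r}$ and $M^{\mathrm c}b$ are the
clipped matrices. Put $\widetilde M_l:=aM_lb$. The identity
$M_l-\widetilde M_l=(M_l-aM_l)+a(M_l-M_lb)$ shows that $M(Z)-\widetilde M(Z)$ has $L^2$ norm at most
$d_t(M^{\mathrm r})+d_t(M^{\mathrm c})$. The block row and block column of $\widetilde M$ have norm at most $t$. By
\eqref{eq:series}, $\|d_{t\log m}(\widetilde M(Z))\|_{L^2}$ is smaller than any power of $1/m$. This proves
\eqref{eq:clipseries}.

Take independent $Z_0\in H$ and $Z_i\in E_i$. For $2\le i\le j$, let $A^{(i)}$ be $A[Z_0]$ contracted with
$Z_{i+1},\dots,Z_j$. Apply \eqref{eq:clipseries} to $\mat_{\{i\}}A^{(i)}$, once for each Gaussian vector, conditionally on
the others. The matrices reached at the end are flattenings of $A$ that separate slot $1$ from slot $i$. Each is
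covered by the hypothesis, up to transposition. Hence
\begin{equation}\label{eq:levels}
\bigl\|d_{\tau'}(\mat_{\{i\}}A^{(i)})\bigr\|_{L^2}\le2^j\eta+o(1).
\end{equation}

On $E_1\otimes\dots\otimes E_i$, let $\Pi_i$ be the nearest-point projection onto the convex set
$\{B:\|\mat_{\{i\}}B\|\le\tau'\}$. Define $\mathcal C_1:=\mathrm{id}$ and
\[
\mathcal C_i(B):=\E\bigl[\mathcal C_{i-1}\bigl((\Pi_iB)(\cdot,Z_i)\bigr)\otimes Z_i\bigr],\qquad
A':=\E\bigl[\mathcal C_j(A[Z_0])\otimes Z_0\bigr].
\]
Bessel's inequality gives $|\E[f(Z)\otimes Z]|\le\|f(Z)\|_{L^2}$, and $\|B(\cdot,Z)\|_{L^2}=|B|$. By induction, every
$\mathcal C_i$ is therefore $1$-Lipschitz. Since $B=\E[B(\cdot,Z_i)\otimes Z_i]$, it follows that
\[
|\mathcal C_i(B)-B|\le d_{\tau'}(\mat_{\{i\}}B)
+\bigl\|\mathcal C_{i-1}(B(\cdot,Z_i))-B(\cdot,Z_i)\bigr\|_{L^2}.
\]
Iterating this bound and using \eqref{eq:levels}, we get $|A'-A|\le K\eta+o(1)$.

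It remains to show by induction that $\mathcal C_i(B)$ is $\tau'$-regular. Write it as $\E[f(Z_i)\otimes Z_i]$. The map
$f$ is $\tau'$-Lipschitz, so the flattening that isolates slot $i$, which is $\E\nabla f$, has norm at most $\tau'$.
Any other cut splits $[i-1]$ properly. Let $\alpha$ and $\beta$ be tensors on its two sides, with slot $i$ belonging to
$\beta$. Since $f(Z_i)$ is $\tau'$-regular,
\[
|\langle\mathcal C_i(B),\alpha\otimes\beta\rangle|
=\bigl|\E\langle f(Z_i),\alpha\otimes\beta(\cdot,Z_i)\rangle\bigr|\le\tau'|\alpha||\beta|.
\]
The same estimate with $Z_0$ in place of $Z_i$ shows that $A'$ is $\tau'$-regular.
\end{proof}

\begin{proposition}[Regular decomposition]
\label{prop:decomposition}
Fix $j\ge2$ and $\theta>0$. Every $1$-balanced tensor can be written as
\[
A=\Areg+S_1+\dots+S_n,\qquad n\le Km^{2\theta},
\]
where, for some $\tau\le(\log m)^K$, the tensor $\Areg$ is $\tau$-regular and every $S_l$ is $\tau$-balanced. Moreover,
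for each $l$ there is $C_l\subset[j]$ with $2\le|C_l|\le j-1$ such that all nonzero singular values of $\mat_{C_l}S_l$
are at least $1$.
\end{proposition}

\begin{proof}
We work in rounds. A round begins with a $\tau$-balanced tensor of norm $a$, where $\tau\ge1$. For
$2\le|C|\le j-1$, call the sum of the singular components of $\mat_C$ with singular value above $\tau$ the top part
across $C$. As long as some top part has norm greater than $m^{-\theta}a$, remove it and record it as one of the
$S_l$. Each removal lowers the squared norm by more than $m^{-2\theta}a^2$, so there are at most $m^{2\theta}$ removals.

The removed part and the remainder are both obtained from the current tensor by an orthogonal projection.
This projection may be taken to act on either side of the cut. For a given input slot, choose the side that does
not contain it. This shows that both tensors are $\tau$-balanced.

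When the removals stop, Lemma~\ref{lem:clip} applies with $\eta=m^{-\theta}a$. Add the resulting regular tensor to
$\Areg$, and begin the next round with the difference. This difference is $\tau(1+(\log m)^j)$-balanced and has norm
at most $Km^{-\theta}a+o(1)$. Initially $\tau=1$ and $a\le m^{O(1)}$. After boundedly many rounds the norm is at
most $1$. The remaining tensor is then $1$-regular and is also added to $\Areg$.
\end{proof}

\subsection{The Realization Law}

\begin{theorem}[Realization law]
\label{thm:realization}
Fix $j\ge1$ and $\varepsilon>0$. Every $1$-balanced tensor with $j$ input slots is $(1,m^\varepsilon)$-realizable.
\end{theorem}

\begin{proof}
We use induction on $j$. For $j=1$, the kernel $G_0+A[y]$ has defect zero, and $y\mapsto A[y]$ is a contraction.

Let $j\ge2$, and apply Proposition~\ref{prop:decomposition} with $\theta:=\varepsilon/8$. The tensor $m^{-\theta}\Areg$ is
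$m^{-\theta/2}$-regular for large $m$. By Proposition~\ref{prop:regular} and Lemma~\ref{lem:calculus}(ii), $\Areg$ is
$(1,m^\theta)$-realizable.

Fix $C$, and consider the indices $l$ with $C_l=C$. Write the singular value decompositions across $C$ as
$S_l=\sum_b\sigma_{lb}\,\alpha_{lb}\otimes\beta_{lb}$, where $\sigma_{lb}\ge1$. Let $F$ have an orthonormal basis
$(e_{lb})$, and put
\[
\Ain:=\sum_l\sum_b\sigma_{lb}\,\alpha_{lb}\otimes e_{lb},\qquad
\Aout:=\sum_l\sum_be_{lb}\otimes\beta_{lb}.
\]
Their contraction along $F$ is $\sum_{l:C_l=C}S_l$.

The $l$th summand of $\Ain$ is obtained from $S_l$ by a contraction acting on the slots outside $C$, including the
parameter slot. It is therefore $\tau$-balanced. Since $\sigma_{lb}\ge1$, the $l$th summand of $\Aout$ is obtained from
$S_l$ by a contraction acting on the slots in $C$. Its flattenings at single input slots outside $C$ thus have norm at most
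$\tau$, and its flattening at $F$ has norm $1$. Summing over $l$, both $\Ain$ and $\Aout$ are $m^{3\theta}$-balanced
for large $m$.

They have $|C|$ and $j-|C|+1$ input slots, respectively, and both numbers are less than $j$. By induction and
Lemma~\ref{lem:calculus}(ii), $\Aout$ is $(1,m^{4\theta})$-realizable and $\Ain$ is
$(m^{4\theta},m^{8\theta})$-realizable. By part (iii) of that lemma, their contraction is $(1,m^{8\theta})$-realizable.
Part (i) completes the proof, since there are fewer than $2^j$ sets $C$.
\end{proof}

Theorem~\ref{thm:realization} imposes a condition on single slots only. A large flattening across several slots
is handled by treating its singular vectors as new coordinates, which lowers the order. This is the source of
the exact exponent, because single-slot flattenings can be made small by a linear change of variables whose
cost is explicit.

\section{Erasure on the Energy Axis}
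\label{sec:erasure}

We now randomize the parameter of a kernel. From the position of any readout, a large multiple of the feature
then becomes interchangeable with a Gaussian variable of unit variance.

\begin{proposition}[Confounding identity]
\label{prop:confound}
Fix $j\ge1$, $\theta>0$, and $L$. Let $0<s\le1$ and $D\le m$. Let $T\in(\R^m)^{\otimes j}\otimes\R^D$ be nonzero and
symmetric in its input slots. Put
\[
M_T:=\frac{(\mat_{\{1\}}T)(\mat_{\{1\}}T)^*}{|T|^2},\qquad
\Sigma:=s(I+mM_T),\qquad t:=\frac{\sqrt{ms^j}}{|T|}.
\]
There are a standard Gaussian vector $G\in\R^D$ and a random vector $V\in\R^m$ on one probability space such that
$\Sigma^{-1/2}V$ is $m^\theta$-tame and
\begin{equation}\label{eq:confound}
\bigl|t\,\E\,T_a(\nabla)u(V)-\E\,G_au(V)\bigr|\lesssim m^{-L}.
\end{equation}
The bound is uniform over $a$ and over all smooth $u$ with $|u|\le1$ and bounded derivatives. Moreover,
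$\PP(|V|>m^{2\theta}\sqrt{sm})$ is smaller than any power of $1/m$.
\end{proposition}

\begin{proof}
Let $A$ be $tT$ with $\Sigma^{-1/2}$ applied in each input slot. Since $\Sigma\succeq sI$ and $\Sigma\succeq smM_T$,
\[
\|\mat_{\{i\}}A\|^2\le t^2s^{-(j-1)}|T|^2\,\|\Sigma^{-1/2}M_T\Sigma^{-1/2}\|\le1.
\]
Theorem~\ref{thm:realization} gives a kernel $(V_1(y),\dots,V_j(y))$ in $(\R^m)^j$. Put
$V:=\Sigma^{1/2}\sum_iV_i(G)$. Then $\Sigma^{-1/2}V$ is $m^\theta$-tame.

For $g(x_1,\dots,x_j):=u(\Sigma^{1/2}\sum_ix_i)$, one has $\E A_a(\nabla_x)U(0,G)=t\,\E\,T_a(\nabla)u(V)$. Gaussian
integration by parts gives $\E\,\partial_{y_a}U(0,G)=\E\,G_au(V)$. The difference is at most $\E\Delta(G)$, which
proves \eqref{eq:confound}. Finally, $\operatorname{tr}\Sigma=2sm$, so $\|V\|_{L^q}\lesssim m^\theta\sqrt{sm}$ for every fixed
$q$. Markov's inequality gives the tail bound.
\end{proof}

\begin{theorem}[Erasure law]
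\label{thm:erasure}
Fix $k\ge1$ and $\varepsilon>0$. For all large $m$, all $1\le D\le m$, and all $0<R\le\sqrt m$,
\[
\frac1K\min\Bigl\{1,\frac{Dm^{k-1}}{R^{2k}}\Bigr\}
\le\rho_{k,D}(R)\le
m^\varepsilon\min\Bigl\{1,\frac{Dm^{k-1}}{R^{2k}}\Bigr\},
\]
where $K$ depends only on $k$.
\end{theorem}

\begin{proof}
For the lower bound, take $P$ from Proposition~\ref{prop:resistant}. Every common perturbation of budget $R$ satisfies
\[
\E\langle P(X),P(X+V)\rangle=\E|P(X)|^2,\qquad\E|P(X+V)|^2\le K(D+R^{2k}m^{1-k}).
\]
Condition on $X+V$ in the first identity and apply the Cauchy--Schwarz inequality. This gives
$\rho(P,R)\ge D/\bigl(2K(D+R^{2k}m^{1-k})\bigr)$.

For the upper bound, let $P$ be arbitrary. Put $\theta:=\varepsilon/(5k)$ and $s:=R^2/(k^2m^{1+4\theta})$. For each nonzero
Hermite component $P^{(j)}=\langle T_j,H_j\rangle$, apply Proposition~\ref{prop:confound} to $T_j$, independently for
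different $j$ and independently of $X$. Let $t_j$ and $G$ be as in that proposition. Let $V_j$ be the resulting
vector, replaced by zero when its norm exceeds $m^{2\theta}\sqrt{sm}=R/k$. Define
\[
\zeta_a:=\E\bigl[t_jP^{(j)}_a(X)-G_a\bigm|X+V_j\bigr].
\]
The variable inside the conditional expectation has $L^4$ norm at most $K\sqrt m$. By \eqref{eq:smooth},
\eqref{eq:confound}, and the tail bound, its correlation with every $g(X+V_j)$, $|g|\le1$, is $\lesssim m^{-L}$. Hence
$\|\zeta_a\|_{L^1}\lesssim m^{-L}$. With $L=3$ we obtain
\[
\|\zeta_a\|_{L^2}\le\|\zeta_a\|_{L^1}^{1/3}\|\zeta_a\|_{L^4}^{2/3}=o(1).
\]
Since $\E|G|^2=D$, it follows that
\[
\E\bigl|\E[P^{(j)}(X)\mid X+V_j]\bigr|^2\le\frac{3D}{t_j^2}\le\frac{3D|T_j|^2}{ms^k}.
\]
The sum $V:=\sum_jV_j$ has budget $R$. Adding independent noise to the observation cannot increase the norm of a
conditional expectation. Since $\sum_j|T_j|^2\le\E|P(X)|^2$, we conclude that
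\[
\rho(P,R)\le\frac{3kD}{ms^k}=3k^{2k+1}m^{4k\theta}\,\frac{Dm^{k-1}}{R^{2k}}.
\]
Together with $\rho\le1$, this proves the claim for large $m$.
\end{proof}

Theorem~\ref{thm:erasure} locates the onset of erasure at $R\approx D^{1/(2k)}m^{1/2-1/(2k)}$ and gives the decay
$R^{-2k}$ beyond it. Equivalently, variance $s$ per coordinate suffices to erase about $ms^k$ arbitrary features of
degree $k$. White noise of the same variance retains at least the fraction $(1+s)^{-k}$ of each of them. The lower
bound uses only the original feature, evaluated at the perturbed input and rescaled. In the worst case,
unrestricted adaptation of the readout therefore gains only a factor $m^{o(1)}$.

\section{Learning-Theoretic Consequences}
\label{sec:learning}

Labels are not polynomials. Even the sign of a linear function has Hermite components of arbitrarily high
degree. This section shows that the exponent is nevertheless set by the degree of the scores, and then treats
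labelings with no algebraic structure.

\subsection{Polynomial Classifiers}

A labeling has \emph{type} $(k,D)$ if it is a function of the signs of $D$ polynomials $P_1,\dots,P_D$ of degree at
most $k$. This includes classifiers that choose the largest of finitely many polynomial scores, such as
polynomial-kernel machines and networks with polynomial activations.

\begin{theorem}[Degree law]
\label{thm:degree}
Fix $k,D\ge1$ and $0<\varepsilon<1/k$. The following hold for all large $m$.
\begin{enumerate}
\item[\textnormal{(i)}] For every labeling $c$ of type $(k,D)$ there is a common perturbation $V$ of budget
$m^{1/2-1/(2k)+\varepsilon}$ such that the law of $(c(X),X+V)$ is within total variation distance $\varepsilon$ of the product
of its marginals. In particular,
\[
\PP\bigl(h(X+V)=c(X)\bigr)\le\pi_*+\varepsilon\qquad\text{for every readout }h.
\]
\item[\textnormal{(ii)}] If all $P_i$ are invariant under a transitive group of coordinate permutations, then $V$ can also
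be chosen with $|V|_\infty\le m^{-1/(2k)+\varepsilon}$.
\item[\textnormal{(iii)}] There are $\kappa=\kappa(k,\varepsilon)>0$ and a labeling $c$ of type $(k,1)$ with $\pi_*=1/2$ such that
\[
\PP\bigl(c(X+v)=c(X)\bigr)\ge1-\varepsilon\qquad\text{whenever }|v|\le\kappa\,m^{1/2-1/(2k)}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Discard zero polynomials and normalize $\E P_i(X)^2=1$. At most $2^D$ labels have positive mass. It suffices to make
$\operatorname{Cov}(\mathbf 1_{c(X)=y},g(X+V))$ smaller than any fixed positive number, uniformly over these labels $y$ and over
$|g|\le1$. We make three approximations, each with an arbitrarily small fixed error that is uniform in $V$.

First, replace each step function of $P_i$ by a smooth step that agrees with it outside $[-\eta,\eta]$. By \eqref{eq:cw},
this approximates $\mathbf 1_{c=y}$ in $L^1(\mu)$ by $f=\psi(P_1,\dots,P_D)$. Each derivative of $\psi$ is bounded
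independently of $m$.

Second, $\E|\nabla f|^2\le K$. By \eqref{eq:tail}, we may truncate the Hermite expansion of $f$ at a fixed degree $n$.
By \eqref{eq:smooth}, the covariance becomes
\[
\sum_{q=1}^n\frac1{q!}\,\E\bigl\langle\E\nabla^qf(X),\nabla^qu(V)\bigr\rangle,\qquad u(v):=\E g(X+v).
\]

Third, by the chain rule, $\E\nabla^qf(X)$ is a bounded sum of slot permutations of tensors
\begin{equation}\label{eq:nuclear}
\E\bigl[\nabla^rP_i(X)\otimes\Theta(X)\bigr],\qquad1\le r\le\min\{k,q\}.
\end{equation}
Here $\Theta$ is a derivative of $\psi$ times a tensor product of derivatives of the polynomials. View
\eqref{eq:nuclear} as a matrix whose rows are indexed by its first $r$ slots. Its nuclear norm is at most
$\E|\nabla^rP_i||\Theta|\le K$, by hypercontractivity. Discarding the singular values below a small fixed $\sigma$ changes it by
at most $\sqrt{K\sigma}$ in Euclidean norm, and leaves at most $K/\sigma$ terms. By \eqref{eq:smooth}, the covariance
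changes arbitrarily little.

We are left with boundedly many terms
\[
\E\,\alpha(\nabla)\bigl[\beta(\nabla)u\bigr](V),
\]
where $\alpha$ is a symmetric unit tensor of order $r\le k$ and $|\beta|\le K$. The tensors do not depend on $g$. Put
$s:=m^{-1/k+\varepsilon}$. For every $\alpha$, take an independent vector $V_\alpha$ from Proposition~\ref{prop:confound}, with
$T=\alpha$ and $\theta=\varepsilon/8$. Let $V$ be their sum.

The function $\beta(\nabla)u$, averaged over all summands other than $V_\alpha$, is bounded by $K$ and has bounded
derivatives. By \eqref{eq:confound}, each term is at most $K/\sqrt{ms^r}\le Km^{-k\varepsilon/2}$ in absolute value. Finally,
$|V|\le m^{1/2-1/(2k)+\varepsilon}$ with probability $1-o(1)$. Replacing $V$ by zero otherwise changes each covariance by
$o(1)$.

(ii) The tensors \eqref{eq:nuclear} are now invariant under the group, and so is the span of the retained singular
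vectors $\alpha$ of each. The sum of the matrices $M_\alpha$ over an orthonormal basis of this span commutes with the group
and has bounded trace. By transitivity, its diagonal entries are at most $K/m$. Each matrix $\Sigma$ used above
therefore has diagonal entries at most $Ks$. Tameness, applied to the norm $z\mapsto|\Sigma^{1/2}z|_\infty$, gives
$\E|V|_\infty\lesssim m^{\varepsilon/8}\sqrt s$. Truncate as before.

(iii) Take $c=\operatorname{sign}P$, with $P$ from Proposition~\ref{prop:resistant} and $D=1$. This labeling is balanced
because $P$ is odd in its first block. By \eqref{eq:cw} and Chebyshev's inequality, for $\kappa\le1$,
\[
\PP\bigl(c(X+v)\ne c(X)\bigr)\le K\eta^{1/k}+K\kappa^2/\eta^2.
\]
Choose $\eta$ and then $\kappa$ small.
\end{proof}

In Theorem~\ref{thm:degree}(i), the perturbation law is chosen before the readout. The bound therefore covers every
architecture, every preprocessing step, and adversarial training against that law. By averaging, each readout also
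fails against some deterministic vector within the same budget. Part (iii) shows that at any smaller exponent, even
the undefended classifier may be unaffected.

\subsection{Vulnerable Mass and Coherence}

For an arbitrary labeling, the Euclidean escape energy is $\phi(x):=\operatorname{dist}(x,\{c\ne c(x)\})$. Following
\citet{huang2026}, call $\mu(\phi\le\delta)$ the vulnerable mass at budget $\delta$.

\begin{corollary}[Coherence from the robustness curve]
\label{cor:mass}
Fix $k\ge1$, $\delta>0$, and $0<\varepsilon\le1/(2k)$. Let $m$ be large, and let $c$ be a labeling with at most $m^\varepsilon$
labels and vulnerable mass $\eta=\mu(\phi\le\delta)$. There is a common perturbation of budget $m^{1/2-1/(2k)+\varepsilon}$
under which every readout has accuracy at most
\[
\pi_*+\eta+\sqrt{\frac{\eta}{(k+1)\delta^2}}+\varepsilon.
\]
\end{corollary}

\begin{proof}
Let $f$ have components $f_y(x):=\min\{1,\operatorname{dist}(x,\{c\ne y\})/\delta\}$. Then $0\le f_y\le\mathbf 1_{c=y}$, with
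equality on the right when $\phi>\delta$. Also $\sum_y|\nabla f_y|^2\le\delta^{-2}\mathbf 1_{\phi\le\delta}$ almost everywhere.
Write $f=\E f+P+f^{>k}$. Every readout $h$ has accuracy at most
\[
\eta+\E f_{h(X+V)}(X)\le\eta+\pi_*+\bigl\|\E[P(X)\mid X+V]\bigr\|_{L^2}+\|f^{>k}\|_{L^2}.
\]
The last term is bounded by \eqref{eq:tail}. Since $\E|P(X)|^2\le1$, Theorem~\ref{thm:erasure} provides $V$ for which the
preceding term is $o(1)$.
\end{proof}

Thus a small vulnerable mass at a constant budget forces a model-independent attack whose budget is polynomially
smaller than the norm of the data. Greater pointwise robustness permits a smaller $k$, and hence a smaller
exponent.

\begin{remark}[Latent reference geometry]
If the data are the image of a Gaussian latent code under a measurable generator, the generator can be absorbed into the
readout. The upper bounds then hold for perturbations of the latent code, with $m$ the latent dimension and with degree
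measured in latent coordinates.
\end{remark}

\subsection{Relation to Earlier Work}

\emph{Shared adversarial geometry.}
Universal perturbations were found empirically by \citet{moosavi2017}. The bounds of \citet{moosavi2018} assume a
shared subspace of boundary normals or of positively curved directions, and include the dimension-free bound for linear
classifiers. \citet{dohmatob2022} bound fooling rates through gradient alignment and smoothness, and treat uniform data on
a compact decision region. \citet{charles2019} prove transferability for linear classifiers and certain two-layer
networks. \citet{dohmatob2020} discusses perturbations that are independent of both input and classifier, in terms of
distances between translated class distributions. The results here need no alignment hypothesis and identify the
exponent at every degree. The adversary is of the kind studied for arbitrarily varying channels
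\citep{csiszar1991}, with the difference that the input law is prescribed and cannot be designed as a code.

\emph{Low-degree structure in Gaussian space.}
\citet{mossel2016} show that a noise-stable set becomes correlated with a half-space after a random shift and
rescaling. This is the closest analytic precedent. It yields a positive correlation, whereas erasure requires removing
essentially all correlation with every readout. Decompositions of polynomials into parts with small flattenings and products
of lower degree are due to \citet{de2014}, following related work of \citet{kane2017}. Their losses are too large to
determine an exponent. Proposition~\ref{prop:decomposition} loses only $m^{O(\theta)}$ and preserves the single-slot
bounds.

\emph{Analytic ingredients.}
Prescribing cumulants by a polynomial change of variables goes back to \citet{cornish1938}.
Proposition~\ref{prop:regular} is a high-dimensional form of that idea, in which the defect is small although the
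change of law is large. Bounding a graph contraction by ordering it from an input to an output follows
\citet{mingo2012}. Iterating a matrix Khintchine inequality to reach all flattenings is due to \citet{haagerup1993}; see
also \citet{bandeira2025}. The two-sided clipping in \eqref{eq:clipseries} is related to interpolation between row and
column spaces \citep{pisier2011}.

\section{Concluding Remarks}
\label{sec:conclusion}

For Gaussian data, coherent escape that persists under every readout has worst-case budget $m^{1/2-1/(2k)+o(1)}$ at
degree $k$. Higher degree does make coherence more expensive, as \citet{huang2026} suggests, but at every fixed degree
the budget remains polynomially smaller than the norm of the data. Three questions are left open. We do not know
whether the factor $m^{o(1)}$ can be replaced by a constant. The proof gives no useful dependence on $k$, so it does not
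establish the erasure law for growing degree. Finally, structured tasks can be erased more cheaply than generic ones, and
we do not have a formula for the optimal budget of an individual task.

\end{document}
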